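# THE NUMBER OF ROUNDS REQUIRED FOR RESOURCE-DIRECTIVE COORDINATION OF DECOMPOSABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

*A concave program with $k$ subsystems and $m$ coupling constraints can be coordinated by announcing prices or by allotting resources, with all subsystems solved simultaneously in each round. For data scaled to $[0,1]$, and a tolerance $\varepsilon$ in the objective and the coupling constraints, $O(m\log(mk/\varepsilon))$ rounds of price direction are known to suffice. This study determines the corresponding number for deterministic resource direction, in which a subsystem returns its optimal value and multipliers, or a certificate of infeasibility. When $k\ge m^4$ and $\varepsilon\le m^{-11}$, the number is $m^{5/3}$, up to powers of $\log(mk/\varepsilon)$. The upper bound holds for all $k$ and $\varepsilon$. It is an existence proof, charges nothing for the coordinator's own computation, and uses trial allocations that need not be feasible. The lower bound holds even for linear subsystems whose feasible allocations are known in advance.*

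THE DECOMPOSABLE systems studied by Geoffrion [8] have the form

$$\text{maximize}\ \sum_{i=1}^k f_i(x_i)\quad\text{subject to}\quad x_i\in X_i\ \ (i=1,\dots,k),\qquad \sum_{i=1}^k g_i(x_i)\ge b, \tag{1}$$

where $b$ is an $m$-vector and the functions $f_i$ and $g_{ij}$ are concave on the convex sets $X_i$. A *resource-directive* coordinator sends an allocation $y_i$ to each subsystem, which solves

$$v_i(y_i)=\max\{f_i(x_i): x_i\in X_i,\ g_i(x_i)\ge y_i\}. \tag{2}$$

A *price-directive* coordinator sends a vector $\lambda\ge0$, and each subsystem maximizes $f_i+\langle\lambda,g_i\rangle$ over $X_i$.

Geoffrion presents these two kinds of coordination as counterparts. He closes by asking how solution time grows with $k$ and $m$, and how best to exploit processors that solve the subproblems in parallel. Together these remarks suggest a question. *If all $k$ subproblems are solved at once, how many rounds does the best resource-directive procedure need, and is this the same as for price direction?*

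Prices live in $m$ dimensions, so about $m$ rounds of price direction suffice; logarithmic factors are suppressed in this paragraph. Allocations live in $km$ dimensions, and the center-of-gravity method [16] applied to them takes about $km$ rounds. Dong, Jiang, Lee, Padmanabhan, and Ye [4] reduce the total number of subproblem calls to about $km$ for Lipschitz functions, but their calls are sequential. One can remove the dependence on $k$ by simulating each price query with a cutting-plane method, in the manner of [10]. This takes about $m^2$ rounds. We know of no published bound that improves on both $km$ and $m^2$, nor of a lower bound superlinear in $m$.

We show that the answer for deterministic procedures is neither $m$ nor $m^2$. With sufficiently many subsystems and a sufficiently small tolerance, it is $m^{5/3}$.

## 1. ORGANIZATION, CONTENT, NOTATION

SECTION 2 STATES the result and reduces its upper bound to a game. The replies allowed there are those of Geoffrion's tangential approximation approach, which descends from Benders [1]. Round counts for price direction have been studied by Grigoriadis and Khachiyan [9] and by Klein and Young [13].

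Section 3 develops two tools. The first lets the coordinator act as if it knew a probability distribution for the solution, although its opponent is adversarial. It adapts the fixed-point argument for calibrated forecasts of Kakade and Foster [12] and Foster and Hart [7]. The second shows that a subsystem can reject queries near the mean of this distribution only about $m$ times. Its accounting of information is in the spirit of Russo and Van Roy [18], with auxiliary Gaussian observations as in Eldan's stochastic localization [6].

Section 4 proves the upper bound. It uses inner and outer approximations of the subsystems together, as does [4]. It also uses the perceptron inequality [17], periodic rescaling [5], and a norm update resembling the iteration for Lewis weights [3].

Section 5, which can be read directly after Theorem 1, proves the lower bound. Chains of hidden directions go back to Nemirovski [14], and their protection by a "wall" to Bubeck, Jiang, Lee, Li, and Sidford [2]. Here each link of the chain must also delay the coordinator for order $m$ rounds. Section 6 discusses price direction and open questions.

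The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute. Auxiliary symbols are reused in Sections 5 and 6.

## 2. THE NUMBER OF ROUNDS AND THE GAME (*G*)

WE ASSUME THAT (1) is feasible, with optimal value $v^*$, and that each $X_i$ is compact. The functions $f_i$ and $g_{ij}$ are upper semicontinuous, with values in $[0,1]$. Let $Y_i$ be the set of allocations for which (2) is feasible. We assume that (2) has an optimal multiplier vector throughout $Y_i$. Apart from the scaling, these are the assumptions of Section 3 of [8]. We may take $b\ge0$.

The coordinator knows $k$, $m$, $b$, and $\varepsilon$. In one *round* it sends an arbitrary vector $y_i$ to each subsystem, and receives one of two replies.

(a) If $y_i\in Y_i$, it receives $v_i(y_i)$ and an optimal multiplier vector $\lambda_i$. Thus $v_i(y)\le v_i(y_i)-\langle\lambda_i,y-y_i\rangle$ for all $y\in Y_i$.

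(b) If $y_i\notin Y_i$, it receives convex weights $\lambda_i$ such that $\langle\lambda_i,g_i(x_i)\rangle<\langle\lambda_i,y_i\rangle$ throughout $X_i$.

An *$\varepsilon$-solution* is an allocation satisfying

$$y_i\in Y_i\ \ (i=1,\dots,k),\qquad \sum_i y_i\ge b-\varepsilon\mathbf 1,\qquad \sum_i v_i(y_i)\ge v^*-\varepsilon .$$

Let $R(k,m,\varepsilon)$ be the least number of rounds in which a deterministic procedure can produce an $\varepsilon$-solution, for every such system and every admissible sequence of replies. Computation between rounds is free.

**THEOREM 1.** A. *For all $k$, $m$, and $0<\varepsilon\le1/2$,*
$$R(k,m,\varepsilon)=O\big(m^{5/3}\log^{23}(mk/\varepsilon)\big).$$

B. *There is a constant $c_0>0$ such that, for all sufficiently large $m$, all $k\ge m^4$, and all $\varepsilon\le m^{-11}$,*
$$R(k,m,\varepsilon)\ge c_0\,m^{5/3}/\log m .$$
*This holds even if the subproblems are linear programs and the sets $Y_i$ are given to the coordinator.*

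No effort has been made to lower the power of the logarithm. Part A will follow from the analysis of a game.

**The game (*G*).** The data are $0<r<1$, a vector $\beta\in R^n$, and a finite set $\Gamma$ of tuples $z=(z_1,\dots,z_k)$ with $\|z_i\|\le1$ and $\sum_i z_i=\beta$. In each round the coordinator submits a query $q\in R^n$ for each $i$. The opponent either *accepts* it or *rejects* it, naming a unit vector $a$.

A tuple $z\in\Gamma$ is *alive* if $\langle a,z_i\rangle\le\langle a,q\rangle-r$ for every $i$ and every rejection $(q,a)$ made for $i$. Let $I_i$ be the convex hull of the queries accepted for $i$. The coordinator wins if, at the end, either no tuple is alive or $\beta$ is within distance $r$ of $\sum_i I_i$.

Put $\ell=\ell_0+\log(nk/r)$, where $\ell_0$ is a sufficiently large absolute constant.

**THEOREM 2.** *The coordinator has a deterministic strategy that wins $(G)$ in $O(n^{5/3}\ell^{22})$ rounds.*

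*Proof of Theorem 1A from Theorem 2.* Put $n=m+1$, $r=\varepsilon/(6k\sqrt n)$, and

$$K_i=n^{-1/2}\{(y,s):y\in Y_i,\ s\le v_i(y)\}.$$

This set is convex and closed under decreasing any coordinate. A reply of type (a) or (b) either shows that a query lies in $K_i$ or separates it from $K_i$.

Given a level $\zeta\in[0,k]$, put $\beta=n^{-1/2}(b,\zeta)-2kr\mathbf 1$. Among the tuples with $\|z_i\|\le1$ and sum $\beta$, choose a finite set $\Gamma$ that approximates each of them to within $r$ in every component.

Suppose $\zeta\le v^*$. Scaling down the coordinates of $(g_i(x_i^*),f_i(x_i^*))$, for an optimal $x^*$, gives points $u_i\in K_i\cap[0,n^{-1/2}]^n$ with sum $n^{-1/2}(b,\zeta)$. The ball of radius $2r$ about $u_i-2r\mathbf 1$ lies in $K_i$. Hence some tuple of $\Gamma$ stays alive forever.

The winning strategy therefore produces points of the sets $K_i$ whose sum is within $r$ of $\beta$. These give $y_i\in Y_i$ with $\sum y_i\ge b-(\varepsilon/2)\mathbf 1$ and $\sum v_i(y_i)\ge\zeta-\varepsilon/2$. The coordinator can recognize this outcome, and its absence proves $\zeta>v^*$. Bisection on $\zeta$ completes the proof. ∎

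## 3. FORECASTS AND REJECTIONS

A GAME OF perfect information with a fixed finite number of rounds is determined, by backward induction. To prove Theorem 2 it therefore suffices to refute the existence of a winning strategy for the opponent. Suppose such a strategy exists, and fix it. Some tuple then remains alive in every play.

### 3.1 Forecasts

We group the rounds into *moves*. Before each move the coordinator chooses a *forecast*, meaning a probability distribution on the tuples then alive. It also tosses a fixed number of fair coins. A *program* determines the queries of the move from the history, the forecast, and the coins. The history includes all earlier forecasts and coins.

**THEOREM 3.** *For every program with a fixed finite number of moves, and every $\eta>0$, there are a random play and a random tuple $z$, on a finite probability space, with the following properties. The tuple $z$ is alive at the end. Each forecast is within total variation $\eta$ of the conditional law of $z$ given the preceding history. The coins of each move are independent of its forecast and of the preceding history.*

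*Proof.* At each history $h$, triangulate the simplex of distributions on the alive tuples with mesh less than $\eta$. Allow only vertices of this triangulation as forecasts. There are then finitely many histories.

We define, backward in time, a random continuation from each $h$ and the resulting law $\Pi(h)$ of $z$. At a terminal history choose any alive tuple. At another history, let $\Psi(\nu)$, for each vertex $\nu$, be the average over the coins of $\Pi$ at the history reached after forecast $\nu$.

Extend $\Psi$ affinely on each cell. It maps the simplex into itself, so it has a fixed point

$$\sum_\nu\theta_\nu\,\nu=\sum_\nu\theta_\nu\Psi(\nu),$$

where the $\theta_\nu$ are convex weights on the vertices of one cell. Choose forecast $\nu$ with probability $\theta_\nu$. Then $\Pi(h)$ is this fixed point, and every forecast used is within $\eta$ of it. ∎

Write $F_t$ for the history before move $t$, and $E_t$ for expectation conditional on $F_t$.

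### 3.2 Counting Rejections

The next theorem concerns a single random vector $z$ with $\|z\|\le1$, and any filtration $(F_t)$ on a finite probability space. Put

$$\mu_t=E_tz,\qquad Z_t(a)=E_t|\langle a,z-\mu_t\rangle|.$$

Say that a *cut* occurs at time $t$ if there is a unit vector $a$ such that

$$\langle a,z-\mu_t\rangle\le \tfrac14Z_t(a)-\tfrac r2 \tag{3}$$

throughout the atom of $F_{t+1}$ that is reached. A cut may exclude very little probability. Nevertheless, cuts cannot occur often.

**THEOREM 4.** *The expected number of cuts is at most $\Lambda=O(n\ell^5)$.*

*Proof.* We first assign a scale to each cut. Hold its vector $a$ fixed, and put $Z=Z_t(a)$, $S=Z+r$, and

$$V(z)=\langle a,z-\mu_t\rangle-Z/4+r/2.$$

Both $E_tV_+\ge Z/4$ and $E_tV_+\ge r/2-Z/4$ hold, so $E_tV_+\ge S/12$. Also $V\le3$. Let $X$ range over the first $L_0=\lceil\log_2(72/r)\rceil$ powers of two, starting at 1. Then

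$$V_+\le\frac S{24}\Big(1+\sum_X X\,1_{\{V>XS/24\}}\Big).$$

Consequently, for some $X$, called the scale of the cut,

$$P_t(V>XS/24)\ge p_X:=1/(XL_0). \tag{4}$$

Next we maintain a list of vectors $h$ and the matrix $H=\sum hh^\top$. The list starts with the $n$ coordinate vectors. At time $t$, as long as some unit vector $a$ satisfies $\sqrt{a^\top H^{-1}a}>Z_t(a)+r$, append $h=a/\sqrt{a^\top H^{-1}a}$.

Every vector in the list satisfies $\|h\|\le1/r$, and satisfies $E_t|\langle h,z-\mu_t\rangle|\le1$ at the time it is entered. Each addition doubles $\det H$. After $j$ additions, $2^j\le(1+j/(nr^2))^n$. Thus the list always has $O(n\ell)$ members.

Fix a scale $X$, and put $\sigma=X/(C\sqrt\ell)$ for a large constant $C$. For the analysis only, attach to each $h$ a reading $\langle h,z\rangle+\sigma\gamma_h$, where the $\gamma_h$ are independent standard Gaussians. Let $O_t$ be the collection of readings present after the additions at time $t$.

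When it is entered, a reading carries conditional information $O(\ell/\sigma)$ about $z$. To see this, put $U=\langle h,z-\mu_t\rangle/\sigma$. Then $E_t|U|\le1/\sigma$ and $|U|\le D:=2/(r\sigma)$. The information is at most the expected relative entropy of $N(U,1)$ with respect to any fixed law. Take the law

$$(1-p)N(0,1)+pN(0,1+D^2),\qquad p=\min(1/2,1/\sigma).$$

The relative entropy is at most $2p+|U|$ when $|U|\le1$, and is always $O(\ell)$. Since $P_t(|U|>1)\le1/\sigma$, the claim follows.

Given $z$ and $F_t$, the readings in $O_t$ are independent of one another and of $F_{t+1}$. Hence, writing $I$ for mutual information,

$$I(z;O_t\mid F_t)=I(F_{t+1};O_t\mid F_t)+I(z;O_t\mid F_{t+1}).$$

Each new reading adds at most its own information. Telescoping gives

$$\sum_t I(F_{t+1};O_t\mid F_t)=O(n\ell^{5/2}/X). \tag{5}$$

Now consider a cut of scale $X$. Let $\tilde z$ be the least-squares estimate of $z$ from $O_t$. The error $\langle a,\tilde z-z\rangle$ is an independent centered Gaussian with standard deviation at most $\sigma S$.

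Given $F_t$, the event $V(\tilde z)>XS/24$ has probability at least $p_X/2$, by (4). Given the atom of $F_{t+1}$, we have $V(z)\le0$. There the event has probability at most $\exp(-C^2\ell/1152)\le p_X/8$.

Relative entropy dominates squared Hellinger distance. The relative entropy of the latter law of $O_t$ with respect to the former is thus at least

$$\big(\sqrt{p_X/2}-\sqrt{p_X/8}\big)^2=p_X/8.$$

By (5), the expected number of cuts of scale $X$ is $O(n\ell^{7/2})$. Summing over the $L_0$ scales proves the theorem. ∎

The theorem also applies conditionally from any time onward. We shall use this through the following observation. Suppose that $\mathcal E_t\in F_{t+1}$ are events, and that from any time onward their conditional expected number is at most $\Lambda$. If $w^t$ is nonnegative, nondecreasing, and adapted, then

$$E\sum_t 1_{\mathcal E_t}\,w^{t+1}\le(\Lambda+1)\,E\,w^{\rm end}. \tag{8}$$

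Indeed, write $w^{t+1}$ as the sum of its increments. Each increment multiplies at most one event already decided, together with the events still to come.

## 4. THE PRICING-AND-PROBING APPROACH TO (*G*)

THE PROGRAM WORKS in phases, each with its own Euclidean norm. In this norm the total uncertainty about the $k$ components of the solution is at most $n$.

Theorem 4 suggests the exponent. In $T$ cycles of about $n$ rounds each, a subsystem rejects in roughly a fraction $1/T$ of the rounds. Substituting previously accepted points for the rejected ones causes an imbalance of about $n/T$. Suitable substitutes make these imbalances cancel to about $n/T^{3/2}$. Rescaling makes progress when this is below 1, which requires $T\approx n^{2/3}$.

Put

$$J=\lceil\log_2(k/r)\rceil+1,\quad \delta=\ell^{-9},\quad T=\lceil n^{2/3}\ell^{17}\rceil,\quad N=nT,\quad \tau=\frac{\delta\sqrt T}{3\ell}.$$

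There are $J\le2\ell$ phases. The first uses the norm $|u|=\|u\|/k$. Step 5 below changes the norm by a factor of at most $e^\ell$ in either direction. Thus every norm used is within a factor $e^{3\ell^2}$ of $\|\cdot\|$. Within a phase we use coordinates in which $|\cdot|$ is standard, and write $|\cdot|_*$ for its dual.

The first move of a phase fixes reference points $\bar z_i$. At later times $t$ in the phase, define

$$w_i^t=\frac1k+\max_{t'\le t}E_{t'}|z_i-\bar z_i|,\qquad \rho_i^t=|z_i-\bar z_i|+w_i^t,$$

$$c_i^t=\frac{E_t[z_i/\rho_i^t]}{E_t[1/\rho_i^t]},\qquad C_i^t=E_t\frac{(z_i-c_i^t)(z_i-c_i^t)^\top}{\rho_i^t}.$$

The maximum runs over times in the phase after its first move. Put $\mu_i^t=E_tz_i$, $Z_i^t(a)=E_t|\langle a,z_i-\mu_i^t\rangle|$, and $C^t=\sum_iC_i^t$.

A hat denotes the same quantity computed from the forecasts. The program uses only hatted quantities. The norms are uniformly bounded and $\rho_i^t\ge1/k$. Hatted and unhatted quantities therefore differ by $o(1)$, uniformly over plays, as $\eta\to0$.

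**ONE PHASE**

*Step 1.* Make a move without queries, and let $\bar z_i$ be the forecast mean of $z_i$. Put $\psi=0$.

*Step 2 (pricing; one move).* For each $i$, consider the radii $\varrho=2^j/k$, $j=0,1,\dots$, up to the first exceeding $2e^{3\ell^2}$. Whenever some alive tuple has $|z_i-\bar z_i|\le\varrho$, obtain an accepted query $q_{i,\varrho}$ such that, for all such tuples,

$$|q_{i,\varrho}-\bar z_i|\le2\varrho,\qquad \langle\psi,q_{i,\varrho}\rangle\ge\langle\psi,z_i\rangle. \tag{9}$$

*Step 3 (probing; $n$ moves).* At move $t$, draw $\lceil200\ell\rceil$ independent sign vectors $g_l$, and put $\xi_{il}^t=\hat C_i^tg_l/\ell$. Replace $\xi_{il}^t$ by zero unless

$$|\langle a,\xi_{il}^t\rangle|\le\hat Z_i^t(a)/4+r/4\quad\text{whenever }\|a\|=1. \tag{10}$$

Query all the points $\hat\mu_i^t\pm\xi_{il}^t$. Let $A_t$ be the set of subsystems that accept all their queries. For $i\notin A_t$, let $y_i^t$ be the forecast mean of $q_{i,\varrho(z)}$, where $\varrho(z)$ is the least listed radius at least $|z_i-\bar z_i|$. Put

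$$p_t=\sum_{i\notin A_t}(y_i^t-\hat\mu_i^t),\qquad B_t=\delta I+\sum_{i\in A_t}\hat C_i^t .$$

*Step 4.* Let $P$ be the average of these $n$ vectors $p_t$. If $|P|\le\tau$, call the cycle *retained* and replace $\psi$ by $\psi-P$. Return to Step 2 until $T$ cycles have been made.

*Step 5.* Let $Q$ be the average of $B_t^{-1}$ over the $N$ probing moves. The next phase uses the norm

$$|u|'=\ell^{-4}\sqrt{u^\top(Q+I)u}.$$

### 4.1 Step 2

We use Grünbaum's theorem [11]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Start with the ball of radius $2\varrho$ about $\bar z_i$, and repeatedly query the centroid $q$ of the remaining set. After a rejection, keep $\langle a,y\rangle\le\langle a,q\rangle$. After an acceptance, keep $\langle\psi,y\rangle\ge\langle\psi,q\rangle$. If $\psi=0$, use any nonzero direction instead. Let $q_{i,\varrho}$ be the best accepted query.

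If (9) failed for an alive tuple, half of the symmetric set

$$z_i+\{u:\|u\|\le r,\ |u|\le\varrho\}$$

would survive. Its relative volume is at least $e^{-O(n\ell^2)}$. Thus $O(n\ell^2)$ rounds suffice for each radius, and $O(n\ell^4)$ for the step. The entire program takes $O(JTn\ell^4)=O(n^{5/3}\ell^{22})$ rounds.

It follows from (9) that

$$y_i^t\in I_i,\qquad\langle\psi,p_t\rangle\ge0,\qquad |y_i^t-\hat\mu_i^t|\le5\hat w_i^t. \tag{11}$$

Each retained cycle therefore increases $|\psi|^2$ by at most $\tau^2$. Summing over the probing moves of retained cycles gives

$$\Big|\sum_{\rm retained}p_t\Big|\le n\tau\sqrt T. \tag{12}$$

### 4.2 Progress in One Phase

Let $h_i(\lambda)=\max\{\langle\lambda,y\rangle:y\in I_i\}$. Call $\lambda$ a *certificate* if $\sum_ih_i(\lambda)\le\langle\lambda,\beta\rangle$. The set of certificates can only shrink as play proceeds.

**THEOREM 5.** *Let $\eta$ be sufficiently small. Suppose that at the start of a phase*

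$$\sum_iE_t|z_i-\mu_i^t|\le n. \tag{13}$$

*With conditional probability at least $1-1/(2J)$, the following hold at its end.*

A. *Some point of $\sum_iI_i$ is within $|\cdot|$-distance $1$ of $\beta$.*

B. *Every certificate satisfies $|\lambda|'_*\le|\lambda|_*/2$.*

C. *Inequality (13) holds for the new norm.*

*Proof.* All probabilities are conditional on the start of the phase.

*The weights.* The variables $|z_i-\bar z_i|$ and $1/\rho_i^t$ are negatively correlated. Hence $|c_i^t-\bar z_i|\le E_t|z_i-\bar z_i|\le w_i^t$, and so

$$|z_i-c_i^t|\le\rho_i^t,\qquad \operatorname{tr}C_i^t\le E_t\rho_i^t\le2w_i^t. \tag{14}$$

The same inequalities hold with hats.

A weighted mean minimizes the corresponding weighted second-moment matrix. Since $\rho_i^t$ is nondecreasing in $t$, it follows that

$$E_tC_i^{t+1}\preceq C_i^t. \tag{15}$$

The martingale $E_t|z_i-\bar z_i|$ is bounded by $D=2e^{3\ell^2}$. Integrating Doob's maximal inequality from $1/k$ to $D$, and using (13), gives

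$$W:=E\sum_iw_i^{\rm end}\le2+(n+1)\log(kD)=O(n\ell^2). \tag{16}$$

*The rejections.* If $i\notin A_t$, then (10) and the definition of an alive tuple imply (3) for $z_i$, once $\eta$ is small. Theorem 4 and (8) give

$$E\sum_t\sum_{i\notin A_t}w_i^t\le(\Lambda+1)W=O(n^2\ell^7). \tag{17}$$

By (11), the expected sum of $|P|$ over all cycles is $O(n\ell^7)$. On the other hand, $\tau T/10\ge n\ell^{15}/30$. Thus at least $0.9T$ cycles are retained, except with probability at most $1/(10J)$.

*The probes.* Suppress the indices $i$ and $t$. For a sign vector $g$, put $s=\langle z-\hat c,g\rangle/\hat\rho$. Its forecast mean is zero, so $\hat Cg=\hat E[(z-\hat\mu)s]$. For $\|a\|=1$,

$$|\langle a,\hat Cg\rangle|\le(\ell/4)\hat Z(a)+2\hat E(|s|-\ell/4)_+ .$$

By (14) and Hoeffding's inequality, $P_g(|s|>u)\le2e^{-u^2/2}$ for each $z$. Markov's inequality now shows that (10) fails with probability at most $4r^{-1}e^{-\ell^2/32}\le1/24$.

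Fix $\lambda$ with $|\lambda|_*=1$. By the Paley–Zygmund inequality, $|\langle\hat C\lambda,g\rangle|\ge|\hat C\lambda|/2$ with probability at least $1/12$. Also $|\hat C\lambda|\ge\lambda^\top\hat C\lambda$. Thus, at each move, with conditional probability at least $0.99$,

$$\max_l|\langle\lambda,\xi_{il}^t\rangle|\ge\frac{\lambda^\top\hat C_i^t\lambda}{2\ell}\quad\text{for every }i.$$

Azuma's inequality bounds by $e^{-N/100}$ the probability that this fails in more than $N/10$ moves.

All the vectors and matrices involved have size at most $e^{O(\ell^2)}$. Take a union bound over a sufficiently fine net of the unit sphere, of cardinality $e^{O(n\ell^2)}$. Except with probability at most $1/(10J)$, *every* unit $\lambda$ then satisfies

$$M_t(\lambda):=\sum_{i\in A_t}\max_l|\langle\lambda,\xi_{il}^t\rangle|\ \ge\ \frac{\lambda^\top B_t\lambda-2\delta}{2\ell} \tag{18}$$

in at least $0.9N$ probing moves.

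*Parts A and B.* Assume that neither exceptional event occurs. Each $\beta+p_t$ lies in $\sum_iI_i$. Averaging over the retained cycles and using (12) proves A.

Let $\lambda$ be a unit certificate. The accepted points give

$$\sum_ih_i(\lambda)\ge\langle\lambda,\beta+p_t\rangle+M_t(\lambda).$$

Hence $M_t(\lambda)\le-\langle\lambda,p_t\rangle$. By (12), the sum of $M_t(\lambda)$ over the retained cycles is at most $n\tau\sqrt T=N\delta/(3\ell)$.

At least $0.8N$ moves both belong to retained cycles and satisfy (18). If $\bar B$ is the average of $B_t$ over those moves, then $\lambda^\top\bar B\lambda\le3\delta$. Convexity of matrix inversion gives $Q\succeq0.8\,\bar B^{-1}$. Therefore

$$|\lambda|'_*\le\ell^4\sqrt{\lambda^\top Q^{-1}\lambda}\le2\ell^4\sqrt\delta\le1/2 .$$

*Part C.* Put $X_t=C^t+\delta I$, and call move $t$ *unstable* unless $X_{t+1}\preceq2X_t$. Let $Y=X_t^{-1/2}X_{t+1}X_t^{-1/2}$. By (15),

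$$E_t[\operatorname{tr}Y-n-\log\det Y]\le\log\det X_t-E_t\log\det X_{t+1}.$$

The bracket is nonnegative, and is at least $1-\log2$ on an unstable move. The range of $\log\det X_t$ is $O(n\ell^2)$. From any time onward, the expected number of unstable moves is therefore $O(n\ell^2)$, which we may take to be at most $\Lambda$.

On a stable probing move, (14) gives

$$\operatorname{tr}(B_t^{-1}C^{t+1})\le2n+\frac4\delta\sum_{i\notin A_t}w_i^t+o(1).$$

On an unstable one, this trace is at most $(2/\delta)\sum_iw_i^{t+1}$. The matrix $B_t$ is known at time $t+1$. Combining (15), (17), and (8), we obtain

$$E\operatorname{tr}(QC^{\rm end})\le\frac1N\sum_tE\operatorname{tr}(B_t^{-1}C^{t+1})\le2n+\frac{6(\Lambda+1)W}{\delta N}+o(1)\le3n .$$

Except with probability at most $2/(10J)$, we thus have both $\operatorname{tr}(QC^{\rm end})\le30Jn$ and $\sum_iw_i^{\rm end}\le10JW$. Cauchy–Schwarz and (14) then give, at the end of the phase,

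$$\sum_iE_{\rm end}|z_i-c_i|'\le\ell^{-4}\Big(\sum_iE_{\rm end}\rho_i\Big)^{1/2}\big(\operatorname{tr}[(Q+I)C^{\rm end}]\big)^{1/2}=O(n/\ell).$$

Replacing $c_i$ by the mean $\mu_i$ at most doubles the left side. This proves C. The exceptional probabilities total less than $1/(2J)$. ∎

### 4.3 Proof of Theorem 2

Inequality (13) holds in the first phase. With positive probability, all $J$ phases have the properties in Theorem 5. Fix such a play.

The opponent wins this play, so there is a vector $\lambda$ with

$$\|\lambda\|=1,\qquad\sum_ih_i(\lambda)<\langle\lambda,\beta\rangle-r.$$

It is a certificate at the end of every phase. Its dual norm is $k$ in the first phase, and hence at most $k2^{1-J}\le r$ in the last. Part A for the last phase now gives $\sum_ih_i(\lambda)\ge\langle\lambda,\beta\rangle-r$, a contradiction. ∎

## 5. THE LOWER BOUND

WE CONSTRUCT A relay. In stage $t$, one subsystem can convert a bundle $e_t$ into a new bundle $e_{t+1}$. It needs a hidden combination of auxiliary resources to do so, and finding that combination takes order $m$ rounds. Its successor is of no use until $e_{t+1}$ is known.

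The difficulty is that convexity forces the subsystems to concede partial conversions. We give each subsystem a *name*, and arrange that these concessions are unprofitable unless the name of its successor is also known.

### 5.1 The Systems

Let $d=\lfloor(m-1)/3\rfloor$ be large, and put

$$\delta=8\sqrt{\frac{\log d}{d}},\quad\theta=\sqrt d\,\delta^2,\quad L=\lfloor d/4\rfloor,\quad T=\lfloor(28\theta\delta)^{-2/3}\rfloor,\quad\kappa=d^{-6}.$$

Thus $T$ has order $d^{2/3}/\log d$. We show that $(T-1)L-1$ rounds do not suffice.

Write a resource vector as $p=(\alpha,u,x,w)\in R\times R^d\times R^d\times R^d$. There are $d^4$ ordinary subsystems and one *buffer*. Any further subsystems or constraints have identically zero data.

Subsystem $i$ is described by a polytope $P_i$ containing the cube $Q=[-\kappa,\kappa]^{3d+1}$. Let $\gamma_i$ be its gauge, let $\varphi_i=(\gamma_i-1)_+$, and put

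$$X_i=[-d,d]^{3d+1},\qquad g_i(p)=p,\qquad f_i(p)=-\varphi_i(p)-\kappa^{-1}\langle\mathbf 1,p\rangle .$$

Since $Q\subset P_i$, the payoff is nonincreasing in each coordinate. The subproblems are linear programs, and $Y_i=\{y\le d\mathbf 1\}$ is known.

For $y\in Y_i$, an optimal solution $p$ is obtained by raising to $-d$ all coordinates below $-d$. If $a$ is a subgradient of $\varphi_i$ at $p$, an optimal multiplier vector is $a+\kappa^{-1}\mathbf 1$, with the raised coordinates set to zero. It therefore suffices to supply $\varphi_i(p)$ and a subgradient.

The data have range at most $10d^8$. After a fixed affine rescaling to $[0,1]$, a tolerance $\varepsilon\le m^{-11}$ corresponds to an unscaled tolerance of at most $d^{-3}$.

The buffer has polytope $\operatorname{conv}(Q\cup\{(0,0,0,w):\|w\|_\infty\le d\})$. The other polytopes are built at random during the run of the given deterministic procedure.

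Draw independent names $u_i$, uniformly from $\{\pm d^{-1/2}\}^d$. We shall also draw distinct indices $i_1,\dots,i_T$ and orthonormal vectors $e_1,\dots,e_T$, each uniformly subject to its predecessors. Draw $i_1,e_1$ at the outset, and $i_{t+1},e_{t+1}$ at the end of stage $t$. The right-hand side is

$$b=(T,u_{i_1},e_1,0).$$

There are $T-1$ stages, each of $L$ rounds.

### 5.2 The Replies

Put $V_t=\operatorname{span}(e_1,\dots,e_t)$ and

$$W_i^t=\{(1,u,x,w):\|u-u_i\|\le\delta,\ x\perp V_t,\ \|x\|\le2\delta,\ \|w\|\le\delta\}.$$

Each ordinary subsystem has a finite set $G_i$ of *generators*, initially empty. During stage $t$, let $H_i=\operatorname{conv}(Q\cup G_i\cup W_i^t)$.

A query $p$ is answered from a closed convex region $A\supset Q$, specified below. Let $\gamma\ge1$ be least such that $p^\circ=p/\gamma$ lies in $A$. We *record* $p^\circ$ and report $\varphi_i(p)=\gamma-1$. If $\gamma=1$, the reported subgradient is zero. Otherwise it is the normal $a$ of a *cut* $\langle a,\cdot\rangle\le1$ that is tight at $p^\circ$.

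*Waiting subsystems.* If $i\notin\{i_1,\dots,i_t\}$, take $A=H_i$ and use a supporting half-space of $H_i$. Add one point of $W_i^t$ to $G_i$ so that $p^\circ\in\operatorname{conv}(Q\cup G_i)$.

*The active subsystem.* Let $i=i_t$. In round $s$ of the stage, draw a uniform unit vector $h_s\in R^d$ orthogonal to $h_1,\dots,h_{s-1}$ and to the $w$-parts of all $s$ queries received by $i$ in this stage. Let $\Pi$ be the projection that deletes $w$ and the $e_t$-component of $x$. Take $A$ to be the intersection of:

(i) the half-spaces given by this subsystem's earlier cuts;

(ii) the half-space $\langle e_t,x\rangle\le\theta\alpha+d\kappa$;

(iii) the cylinder $\Pi^{-1}(\Pi H_i)$.

If $\gamma>1$, one of these is tight. In case (i), repeat a tight earlier cut. In case (iii), use a supporting half-space of the cylinder. In case (ii), use the *lock cut*

$$\langle e_t,x\rangle-\sqrt L\,\langle h_s,w\rangle-\theta\alpha\le d\kappa, \tag{19}$$

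which is tight at $p^\circ$ by the choice of $h_s$. After every query, add one point of $W_i^t$ to $G_i$ so that $\Pi p^\circ\in\Pi\operatorname{conv}(Q\cup G_i)$.

Cuts other than lock cuts will be called *wall cuts*.

*Finished subsystems.* At the end of stage $t$, put $\omega_t=L^{-1/2}\sum_sh_s$ and

$$\sigma_t=(1,\ u_{i_t}-u_{i_{t+1}},\ e_t-e_{t+1},\ \omega_t).$$

Define $P_{i_t}$ as the convex hull of $Q$, its recorded points, and $\sigma_t$. From then on this subsystem answers truthfully, as the buffer always does.

After the last stage, define $P_{i_T}$ in the same way, using $\sigma_T=(1,u_{i_T},e_T,0)$. Each remaining polytope is the convex hull of $Q$ and its recorded points.

Assign $\sigma_t$ to subsystem $i_t$, assign $(0,0,0,-\sum_{t<T}\omega_t)$ to the buffer, and assign zero to the rest. These vectors sum to $b$, and every $\varphi_i$ vanishes. Hence the system is feasible and

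$$v^*\ge-\kappa^{-1}\langle\mathbf 1,b\rangle. \tag{20}$$

### 5.3 Consistency of the Replies

Put $U=\sum_{t\le T}u_{i_t}$. Let $\chi_i=1$ if $i$ is among $i_1,\dots,i_T$, and let $\chi_i=0$ otherwise.

**THEOREM 6.** *With probability tending to one as $d\to\infty$, the following hold.*

A. *For all $i$, $|\langle U,u_i\rangle-\chi_i|\le\delta\sqrt T$.*

B. *Every generator satisfies $|\langle e_t,x\rangle|\le2\delta^2$ for all $t$, and $|\langle\sum_te_t,x\rangle|\le2\delta^2\sqrt T$. It also satisfies $|\langle h_s,w\rangle|\le\delta^2$ for every lock direction of a later stage.*

C. *Every cut is valid on the final polytope of its subsystem. Consequently, all replies are correct for the final system.*

*Proof.* The indices are independent of the names. Part A follows from Hoeffding's inequality and a union bound.

Each $e_t$ or $h_s$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d/2$. Fix a vector $a$ before $j$ such vectors are drawn. Its inner product with their sum exceeds $\delta\sqrt j\,\|a\|$ in absolute value with probability at most

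$$2e^{-d\delta^2/4}=2d^{-16}. \tag{21}$$

There are fewer than $d^6$ generators and cuts, and fewer than $d^2$ directions and sums to test against each. A generator is orthogonal to the $e_t$ already drawn. This proves B.

For C, consider first a wall cut $a=(a_\alpha,a_u,a_x,a_w)$ issued by $i_t$ during stage $t'\le t$. Let $\bar a_x$ be the projection of $a_x$ on $V_{t'}^\perp$. Validity on $W_{i_t}^{t'}$ means

$$a_\alpha+\langle a_u,u_{i_t}\rangle+\delta(\|a_u\|+2\|\bar a_x\|+\|a_w\|)\le1 .$$

The cut is therefore valid at $\sigma_t$ provided that

$$|\langle a_u,u_{i_{t+1}}\rangle|\le\delta\|a_u\|,\quad |\langle a_x,e_t\rangle|,\,|\langle a_x,e_{t+1}\rangle|\le\delta\|\bar a_x\|,\quad|\langle a_w,\omega_t\rangle|\le\delta\|a_w\|. \tag{22}$$

Terms absent from $\sigma_T$ are omitted. All but the first inequality follow from (21). For a new wall cut with $t'=t$, we use here that $a_w=0$ and $a_x\perp e_t$.

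For the first inequality, we claim that with high probability no unit vector has inner product exceeding $\delta$ in absolute value with $d$ different names. A $\delta/2$-net of the sphere has at most $d^d$ points, and there are at most $d^{4d}$ sets of $d$ names. Hoeffding's inequality bounds the probability of an exception by $d^{5d}(2d^{-8})^d$, proving the claim.

The index $i_{t+1}$ is drawn after the cut. Given the claim, the first inequality in (22) thus fails with probability at most $d/(d^4-T)$. There are at most $T^2L$ relevant cuts, so the total failure probability tends to zero.

The point $\sigma_t$ satisfies every lock cut, since the left side of (19) equals $-\theta$ there. All cuts are valid on $Q$; for (19), use $\sqrt d+\sqrt{Ld}+\theta\le d$.

It remains to check the recorded points. A point recorded after a cut satisfies it: for a waiting subsystem $H_i$ only shrinks, and for an active one we imposed (i). A point recorded before a wall cut satisfies it because that point, or its projection under $\Pi$, lies in the corresponding hull of $Q\cup G_i$.

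A point recorded in stage $t$ before a lock cut of that stage satisfies (ii), and its $w$-part is orthogonal to $h_s$. Finally, points recorded in earlier stages are convex combinations of points of $Q$ and earlier generators. These generators satisfy (19) by B, since $2\delta^2+\sqrt L\,\delta^2\le\theta$.

Thus each recorded point lies in $P_i$, and each reported cut supports $P_i$ at its recorded point. The reported values and subgradients are correct. ∎

### 5.4 Proof of Theorem 1B

Suppose the procedure stops within $(T-1)L-1$ rounds. Submit its output as one further query, and fill any remaining rounds arbitrarily. Fix an outcome for which Theorem 6 holds. Define

$$c=7\theta\delta\sqrt T,\qquad \lambda=\Big(-c,\ -\theta U,\ \sum_{t\le T}e_t,\ 0\Big).$$

For large $d$ we have $\|U\|^2\le2T$, $\|\lambda\|\le\sqrt d$, and $\|\lambda\|_1\le d$. Also $cT\le1/4$, so

$$\langle\lambda,b\rangle\ge1-cT-2\theta\ge1/2. \tag{23}$$

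We claim that every recorded point, and every point of a finished polytope or of the buffer, satisfies

$$\langle\lambda,p\rangle\le3d\kappa. \tag{24}$$

Theorem 6 and $\theta\ge\delta$ give, for a generator $g$ of subsystem $i$,

$$\langle\lambda,g\rangle\le-c-\theta\chi_i+\theta\delta(\sqrt T+\sqrt{2T})+2\delta^2\sqrt T\le-\theta\chi_i-2\delta^2. \tag{25}$$

Points of $Q$ have value at most $d\kappa$. This proves (24) for the buffer and for points recorded while waiting.

For the active subsystem of stage $t$, consider the linear form

$$\langle\lambda,p\rangle-\langle e_t,x\rangle+\theta\alpha.$$

It depends only on $\Pi p$. It is nonpositive on that subsystem's generators by (25) and Theorem 6B, and is at most $2d\kappa$ on $Q$. It is therefore at most $2d\kappa$ at each point recorded in the stage. Adding (ii) gives (24).

Finally, $\langle\lambda,\sigma_t\rangle\le-c+2\theta\delta\sqrt T\le0$ for $t<T$. This proves the claim.

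Suppose now that the output is a solution with unscaled tolerance $d^{-3}$. Let $p_i$ be the corresponding subproblem solutions, and put $\Delta=\sum_ip_i-b$. By (20),

$$\Delta\ge-d^{-3}\mathbf 1,\qquad\sum_i\varphi_i(p_i)+\kappa^{-1}\langle\mathbf 1,\Delta\rangle\le d^{-3}.$$

Hence $\|\Delta\|_1\le7d^{-2}$ and $\sum_i\varphi_i(p_i)\le4d^{-2}/\kappa$.

Each point $p_i/(1+\varphi_i(p_i))$ is covered by (24). Consequently,

$$\langle\lambda,b\rangle\le3d\kappa\sum_i\big(1+\varphi_i(p_i)\big)+\sqrt d\,\|\Delta\|_1=O(1/d),$$

contradicting (23). Since $(T-1)L$ has order $m^{5/3}/\log m$, the proof is complete. ∎

## 6. DISCUSSION

WE CONCLUDE WITH the comparison to price direction and with the questions left open.

### 6.1 Price-Directive Coordination

The price-directive bound is standard [15, 16]. We recall the argument to confirm that it applies to the same systems and the same notion of solution.

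Apply the center-of-gravity method to the dual function on $[0,A]^m$, where $A=2k/\varepsilon$. Each round supplies the vectors $(f_i(x_i),g_i(x_i))$ of the subsystem optimizers, and hence a linear support. After $s$ rounds, the method's error on a convex function is at most its range times $(1-1/e)^{s/m}$.

The run is unchanged if the dual function is replaced by the maximum of the supports obtained. After $O(m\log(mk/\varepsilon))$ rounds, the minimum of that maximum is therefore at least $v^*-\varepsilon$. By linear programming duality, some convex combination of the replies has aggregate values $\bar f,\bar g$ with

$$\bar f-A\sum_j(b_j-\bar g_j)_+\ge v^*-\varepsilon .$$

Since $\bar f\le k$ and $v^*\ge0$, concavity shows that this combination yields an $\varepsilon$-solution.

For $k=m^4$ and $\varepsilon=m^{-11}$, price direction thus takes $O(m\log m)$ rounds, whereas the best deterministic resource-directive procedure takes $m^{5/3+o(1)}$. The lower bound applies in particular to tangential approximation, and to every deterministic stabilization of it that uses only replies (a) and (b).

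### 6.2 Research Opportunities

The upper bound rests on determinacy and a fixed-point theorem. We do not know how to attain it with polynomial work by the coordinator. Nor do we know whether it can be attained with every trial allocation feasible for the whole system, even when the sets $Y_i$ are given.

The lower bound builds a system in response to a deterministic procedure. It does not settle the complexity of randomized procedures on a system fixed in advance. It also uses many subsystems. For $k$ well below $m^{2/3}$, the center-of-gravity bound of about $km$ rounds is better than $m^{5/3}$. The transition between small and large $k$ remains to be determined.

## REFERENCES

1. BENDERS, J. F., "Partitioning Procedures for Solving Mixed-Variables Programming Problems," *Numerische Mathematik* **4**, 238–252 (1962).
2. BUBECK, S., Q. JIANG, Y. T. LEE, Y. LI, AND A. SIDFORD, "Complexity of Highly Parallel Non-Smooth Convex Optimization," arXiv:1906.10655 (2019).
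3. COHEN, M. B., AND R. PENG, "$\ell_p$ Row Sampling by Lewis Weights," *Proc. 47th ACM Symposium on Theory of Computing* (2015).
4. DONG, S., H. JIANG, Y. T. LEE, S. PADMANABHAN, AND G. YE, "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811 (2022).
5. DUNAGAN, J., AND S. VEMPALA, "A Simple Polynomial-Time Rescaling Algorithm for Solving Linear Programs," *Math. Programming* **114**, 101–114 (2008).
6. ELDAN, R., "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geom. Funct. Anal.* **23**, 532–569 (2013).
7. FOSTER, D. P., AND S. HART, "Forecast Hedging and Calibration," *J. Political Economy* **129** (2021); arXiv:2210.07169.
8. GEOFFRION, A. M., "Primal Resource-Directive Approaches for Optimizing Nonlinear Decomposable Systems," *Opns. Res.* **18**, 375–403 (1970).
9. GRIGORIADIS, M. D., AND L. G. KHACHIYAN, "Coordination Complexity of Parallel Price-Directive Decomposition," *Math. Opns. Res.* **21**, 321–340 (1996).
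10. GRÖTSCHEL, M., L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
11. GRÜNBAUM, B., "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific J. Math.* **10**, 1257–1261 (1960).
12. KAKADE, S. M., AND D. P. FOSTER, "Deterministic Calibration and Nash Equilibrium," *J. Comput. System Sci.* **74**, 115–130 (2008).
13. KLEIN, P., AND N. E. YOUNG, "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms," arXiv:cs/0205046.
14. NEMIROVSKI, A., "On Parallel Complexity of Nonsmooth Convex Optimization," *J. Complexity* **10**, 451–463 (1994).
15. NEMIROVSKI, A., S. ONN, AND U. G. ROTHBLUM, "Accuracy Certificates for Computational Problems with Convex Structure," *Math. Opns. Res.* **35**, 52–78 (2010).
16. NEMIROVSKI, A., AND D. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
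17. NOVIKOFF, A. B. J., "On Convergence Proofs on Perceptrons," *Proc. Symposium on the Mathematical Theory of Automata* **12**, 615–622 (1962).
18. RUSSO, D., AND B. VAN ROY, "An Information-Theoretic Analysis of Thompson Sampling," *J. Machine Learning Res.* **17** (2016).
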